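# Corner contacts and the limits of the Reduction Ansatz in design centering

Claude

*Autonomous unpublished manuscript*

**Summary.** We study design centering problems with $N$ nonoverlapping bodies in $\mathbb R^m$, each cut out of a fixed set $Y$ by $k$ parameter dependent inequalities. For $N=k=1$, Stein showed that the Reduction Ansatz generically holds at all local maximizers. We determine how far this extends. If $m\ge2$ and the constraints of $Y$ are inactive on the container, the Reduction Ansatz is generic for every $N$ exactly when $2k\le m+1$. Above this threshold, with $\lceil m/2\rceil^2+4$ bodies, it fails at the unique global maximizer for an open set of smooth data. If the bodies can reach corners of $Y$, it fails in this way even for $k=1$ and $N=m=3$.

At local maximizers of generic problems, at most $m+N-1$ constraints of one body are active at any of its points. For $m\ge3$ and $k\ge m+N-1$ this bound is attained on an open set of data.

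**Key words:** Design centering, Reduction Ansatz, Genericity, Stable degeneracy, Packings of cones.

## 1 Introduction

**Multi-body design centering.** Let $J,L,W_1,\dots,W_N$ be disjoint finite index sets with $|W_i|=k\ge1$, and put
$$C=\{y\in\mathbb R^m\mid c_j(y)\le0,\ j\in J\},\qquad Y=\{y\in\mathbb R^m\mid v_\ell(y)\le0,\ \ell\in L\},$$
$$B_i(x)=\{y\in Y\mid w_e(x,y)\le0,\ e\in W_i\},\qquad 1\le i\le N.$$
We consider the problem
$$DC:\quad\max_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad B_i(x)\subset C,\quad \operatorname{int}B_i(x)\cap\operatorname{int}B_{i'}(x)=\emptyset\quad(i\ne i'),$$
with feasible set $M$. We call $x$ *solid* if the constraints of each body $B_i(x)$ satisfy the Mangasarian–Fromovitz constraint qualification at all its points. For a nonempty body with convex constraints this is the Slater condition.

Let $\mathcal D$ be the space of $C^\infty$ data $(f,c,v,w)$ with compact $C$ and $Y$, endowed with the Whitney topology. Often $Y$ serves only as a bounding set. This case is described by the open subset $\mathcal D^\circ$ of data for which all $v_\ell$ are negative on $C$.

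**The semi-infinite constraints.** Put $E=J\cup L\cup W_1\cup\dots\cup W_N$, and let $g_e(x,y)$ stand for $-c_e(y)$, $v_e(y)$ or $w_e(x,y)$, according to the type of $e\in E$. Let $\mathcal A$ consist of the sets
$$\{j\}\cup L\cup W_i\quad\text{(containment)},\qquad L\cup W_i\cup W_{i'},\ i\neq i'\quad\text{(nonoverlap)},$$
and define $\sigma_A=\max_{e\in A}g_e$ for $A\in\mathcal A$. Then
$$\sigma_A(x,\cdot)>0\ \ \forall A\in\mathcal A\quad\Longrightarrow\quad x\in M\quad\Longrightarrow\quad\sigma_A(x,\cdot)\ge0\ \ \forall A\in\mathcal A.\tag{1}$$
A *contact* of $\bar x\in M$ is a pair $(A,y)$ with $\sigma_A(\bar x,y)=0$. Its active set is $A(y)=\{e\in A\mid g_e(\bar x,y)=0\}$. Since $y$ minimizes $\sigma_A(\bar x,\cdot)$, the multiplier set
$$\Lambda(A,y)=\Big\{\lambda\in\mathbb R^E_+\ \Big|\ \operatorname{supp}\lambda\subset A(y),\ \sum\lambda_e=1,\ \sum\lambda_e\nabla_yg_e(\bar x,y)=0\Big\}$$
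is nonempty.

**The Reduction Ansatz.** A contact is *nondegenerate* if the gradients $\nabla_yg_e(\bar x,y)$, $e\in A(y)$, are minimally linearly dependent and if, for the then unique multiplier $\lambda$, the matrix $\sum\lambda_eD^2_yg_e(\bar x,y)$ is positive definite on their orthogonal complement. In particular, a contact with $|A(y)|\ge m+2$ is degenerate. The *Reduction Ansatz* holds at $\bar x$ if all contacts are nondegenerate.

For a containment contact this says that $y$ satisfies the linear independence constraint qualification (LICQ), strict complementarity and the second order sufficient condition as a maximizer of $c_j$ on $B_i(\bar x)$. This is the notion used in [11]. The symmetric formulation is that of [5]. Under the Reduction Ansatz each contact yields a smooth *reduced constraint*, namely the local minimal value of $\sigma_A(x,\cdot)$ near $y$. Its gradient at $\bar x$ is $\sum\lambda_e\nabla_xg_e(\bar x,y)$. The convergence theory of the method in [12] relies on the Reduction Ansatz.

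**Earlier work.** Stein [11] established genericity of the Reduction Ansatz at local maximizers for $N=k=1$, together with the bound $n$ for the number of active indices. His closing section anticipates two extensions: to several $x$-dependent constraints, and to several bodies. No multi-body model is fixed there. The problem $DC$ with $k=1$ uses $N$ bodies of the form considered in [11], with a common set $Y$.

For unstructured general semi-infinite programs, Günzel, Jongen and Stein [6] later proved that the Symmetric Reduction Ansatz is generic at local minimizers. Jongen and Shikhman [9] obtained a nonsmooth version at all KKT points. Our result for $N=1$ is a structured counterpart of [6]. These theorems do not cover $DC$, where the same functions enter many semi-infinite constraints and cannot be perturbed separately in each of them.

Jiang, He, Hong and Zhang [7] give bilevel problems in which, after any small perturbation, lower level regularity still fails at some parameter value. In our examples the failure stays at the optimal parameter, although the objective function is perturbed as well.

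**Main results.** Fix $m$, $N$ and $k$. A statement holds *generically* if, for all $n,J,L$, it holds on a countable intersection of open dense sets of data. A property occurs *stably* if, for suitable $n,J,L$, there is a nonempty $C^1_s$-open set of data for which $DC$ has a unique global maximizer, and this maximizer is solid and has the property.

**Theorem 1.** *Let $m\ge2$, and consider data in $\mathcal D^\circ$.*

*(i) Let $2k\le m$. For every $N$, generically the Reduction Ansatz holds at each local maximizer. At solid ones the gradients of the reduced constraints are linearly independent, so that there are at most $n$ contacts.*

*(ii) Let $2k=m+1$. For every $N$, generically the Reduction Ansatz holds at each local maximizer. However, for $N\ge k^2+2$ and $n=Nk-m$, maximizers with $N(N-1)/2>n$ contacts occur stably.*

*(iii) Let $2k\ge m+2$ and $N\ge\lceil m/2\rceil^2+4$. Then the Reduction Ansatz fails stably.*

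**Theorem 2.** *Consider data in $\mathcal D$. If $\min(N,m)=1$, or if $k=1$ and $\min(N,m)=2$, then generically the Reduction Ansatz holds at each solid local maximizer. For all other triples $(m,N,k)$ it fails stably.*

**Theorem 3.** *Generically in $\mathcal D$, at each local maximizer $\bar x$ and each $y\in B_i(\bar x)$, at most $m+N-1$ of the constraints defining $B_i(\bar x)$ are active. For $m\ge3$ and $k\ge m+N-1$ this number is attained stably in $\mathcal D^\circ$, at a containment contact.*

Thus the first extension anticipated in [11] is valid. For $DC$ with $k=1$ and $m\ge2$, the second one is valid in $\mathcal D^\circ$, but it fails in $\mathcal D$ when $N,m\ge3$. The failure of LICQ in Theorem 3 occurs in a containment constraint, so it cannot be removed by describing nonoverlap differently.

Section 2 provides an optimality condition, and Section 3 proves the generic statements. Section 4 obtains stable examples from packings of polyhedral cones and completes the proofs of Theorems 2 and 3. Section 5 constructs the packings for Theorem 1, and Section 6 contains final remarks.

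## 2 A first order optimality condition

For a given $x$ and $\xi\in\mathbb R^E$ we write $T_y\xi=\sum_e\xi_e\nabla_xg_e(x,y)$. The following lemma is a version of the classical estimates for marginal functions [3].

**Lemma 1.** *Let $\bar x\in M$, $A\in\mathcal A$ and $d\in\mathbb R^n$, and let $K\subset\mathbb R^m$ be compact. Suppose that each contact $(A,y)$ with $y\in K$ satisfies $y\in\operatorname{int}K$ and $T_y\lambda\cdot d>0$ for all $\lambda\in\Lambda(A,y)$. Then $\sigma_A(\bar x+td,\cdot)>0$ on $K$ for all small $t>0$.*

*Proof.* The function $\theta(t)=\min_K\sigma_A(\bar x+td,\cdot)$ is locally Lipschitz, and we may assume $\theta(0)=0$. For small $t$ the minimum is attained at some $y_t\in\operatorname{int}K$.

Let $\theta$ be differentiable at $t$. The function $(s,y)\mapsto\max_{e\in A}(g_e(\bar x+sd,y)-\theta(s))$ has a local minimum at $(t,y_t)$. Hence there are convex weights $\lambda_e$, supported on the indices attaining the maximum, such that
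$$\sum\lambda_e\nabla_yg_e=0,\qquad\sum\lambda_e\nabla_xg_e\cdot d=\theta'(t)\qquad\text{at }(\bar x+td,y_t).$$
If $\theta'(t)\le0$ along a sequence $t\searrow0$, a passage to the limit contradicts the hypothesis. So $\theta'>0$ almost everywhere on some interval $(0,t_0)$, and integration proves the claim. □

**Corollary 1.** *If $\bar x$ is a local maximizer, then the origin lies in the convex hull of $\nabla f(\bar x)$ and the vectors $T_y\lambda$, where $(A,y)$ is a contact and $\lambda\in\Lambda(A,y)$.*

*Proof.* These vectors form a compact set. If the claim fails, some $d$ has positive inner product with all of them. Apply Lemma 1 with a compact neighborhood of $Y$, and note that $\sigma_A>0$ outside $Y$. By (1), $d$ is a feasible ascent direction, a contradiction. □

## 3 Generic structure of local maximizers

**Transversality.** For a given $x$ put $E(y)=\{e\in E\mid g_e(x,y)=0\}$ and
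$$D(y)=\Big\{\xi\in\mathbb R^E\ \Big|\ \operatorname{supp}\xi\subset E(y),\ \sum\xi_e\nabla_yg_e(x,y)=0\Big\}.$$
We call $y$ *singular* if $D(y)\ne\{0\}$. Every contact lies at a singular point. A nonzero vector of minimal support in $D(y)$ is called *elementary*. Up to scaling there are finitely many such vectors. By Carathéodory's theorem, each $\Lambda(A,y)$ contains one.

Fix sets $E_1,\dots,E_r\subset E$. The *jet* at $(x,y^1,\dots,y^r)$, with distinct $y^s$, consists of $F=\nabla f(x)$ and of the following quantities at $(x,y^s)$ for $e\in E_s$: the value of $g_e$, the gradient $a^s_e=\nabla_yg_e$, the Hessian $D_y^2g_e$, and, if $e\notin J\cup L$, the gradient $b_e^s=\nabla_xg_e$. Let $Z$ be the vector space of such jets. We need a simple case of structured transversality (cf. [4, 8]).

**Lemma 2.** *If $Z'\subset Z$ is semialgebraic of codimension greater than $n+rm$, then generically no jet lies in $Z'$.*

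*Proof.* Both $Z'$ and the domain of the jet map are countable unions of compact sets. For one compact piece of each, avoidance is an open condition.

For density, add to each defining function a polynomial of large fixed degree in its own variables, multiplied by a cutoff function which equals one near the relevant compact set. By Hermite interpolation, the jet at each point of the piece is a surjective affine function of the coefficients. The pairs (point, coefficients) with jet in $Z'$ therefore lie in finitely many manifolds of codimension greater than $n+rm$. Their projection to the coefficient space is a null set. □

**Proposition 1.** *Generic data have the following two properties.*

*(I) At each $y$, the gradients of those $c_j$ and $v_\ell$ which vanish at $y$ are linearly independent.*

*(II) Let $y^1,\dots,y^r$, $r\ge1$, be distinct singular points for some $x$. Let $\kappa\in\mathbb R$ and $\nu^s\in D(y^s)$, not all zero, satisfy*
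$$\kappa\nabla f(x)+\sum_sT_{y^s}\nu^s=0.\tag{2}$$
*Then $\kappa\ne0$, and for each $s$:*

*(a) $\nu^s_e\ne0$ for all $e\in E(y^s)$;*

*(b) any $\min(m,|E(y^s)|-1)$ of the gradients $\nabla_yg_e(x,y^s)$, $e\in E(y^s)$, are linearly independent;*

*(c) the form $\sum_e\nu_e^sD_y^2g_e(x,y^s)$ is nonsingular on the orthogonal complement of all these gradients;*

*(d) $\nu^s$ lies in no proper subspace of $D(y^s)$ spanned by elementary vectors.*

*Proof.* Property (I) is a standard consequence of jet transversality [8].

For (II), fix $r$ and the sets $E_s=E(y^s)$. There are countably many choices. Write $\nu^s=\mu_s\xi^s$ with a unit vector $\xi^s\in D(y^s)$, and normalize $(\kappa,\mu)\in\mathbb R^{r+1}$ to length one. By (I), each $\xi^s$ has a nonzero entry outside $J\cup L$. The tuples $(\kappa,\mu,\xi)$ with these normalizations and this last property form a manifold $P$ of dimension $\sum|E_s|$.

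Define $I\subset P\times Z$ by the vanishing of all listed function values and by
$$\sum_{e\in E_s}\xi_e^sa_e^s=0\quad(1\le s\le r),\qquad\kappa F+\sum_s\mu_s\sum_{e\in E_s\setminus(J\cup L)}\xi^s_eb_e^s=0.$$
Over each point of $P$ these are $\sum|E_s|+rm+n$ independent linear equations. So $I$ is a vector bundle over $P$, and $\dim I=\dim Z-n-rm$.

Each asserted condition is semialgebraic and holds on a dense subset of $I$. This is clear for $\kappa\neq0$ and (a), which concern the base. Assume these two. Any one vector $a^s_e$ can then be solved for while the others are chosen freely, which gives (b). Adding a small multiple of the identity to one Hessian gives (c). For (d), keep the $a_e^s$, move $\xi^s$ within their space of linear relations so as to avoid finitely many proper subspaces, and adjust $F$.

The subset of $I$ where some condition fails thus has dimension less than $\dim I$. So has its projection to $Z$ (see [1]), and Lemma 2 applies. □

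**The multipliers span all relations.** For the rest of this section, the data satisfy (I) and (II), and $\bar x$ is a local maximizer.

Corollary 1 yields a relation (2), possibly with $r=0$. Any singular point missing from it could be added with $\nu^s=0$, contrary to (a). Hence there are only finitely many singular points, and (a)–(d) hold at all of them. Moreover,
$$\text{the map }\ \bigoplus_yD(y)\to\mathbb R^n,\quad(\nu^y)\mapsto\sum_yT_y\nu^y,\ \text{ is injective},\tag{3}$$
since a nonzero element of its kernel would give (2) with $\kappa=0$.

By (b) there are two kinds of singular points. At a *simple* point, $|E(y)|\le m+1$ and the gradients are minimally dependent. At a *multiple* point, $|E(y)|\ge m+2$ and any $m$ gradients are independent.

**Proposition 2.** *(i) A contact $(A,y)$ is nondegenerate if and only if $|A(y)|\le m+1$.*

*(ii) Choose an elementary vector $\lambda^{A,y}\in\Lambda(A,y)$ for each contact. Then at every singular point $y$ the chosen vectors span $D(y)$.*

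*Proof.* (i) Necessity is clear. At a multiple point, $|A(y)|\le m+1$ means that $A(y)$ indexes exactly $m+1$ minimally dependent gradients, and the second order condition is void. At a simple point we have $A(y)=E(y)$ and $\dim D(y)=1$. The gradients are affinely independent, so LICQ and strict complementarity hold in the epigraph form of the problem $\min\sigma_A(\bar x,\cdot)$. The second order necessary condition gives positive semidefiniteness, and (c) gives definiteness.

(ii) Suppose that $d$ satisfies $\nabla f(\bar x)\cdot d>0$ and $T_y\lambda^{A,y}\cdot d>0$ for all contacts. Then $\bar x+td\notin M$ for small $t>0$. By (1) and the compactness of $Y$, there are $A\in\mathcal A$, a sequence $t\searrow0$ and points $y_t\to y$ with $\sigma_A(\bar x+td,y_t)\le0$. Thus $(A,y)$ is a contact. Write $\lambda=\lambda^{A,y}$.

If $y$ is simple, then $\Lambda(A,y)=\{\lambda\}$, and Lemma 1 for a small ball around $y$ gives a contradiction. If $y$ is multiple, the gradients indexed by $\operatorname{supp}\lambda$ positively span $\mathbb R^m$. The inequalities
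$$0\ge g_e(\bar x+td,y_t)=\nabla_yg_e(\bar x,y)\cdot(y_t-y)+O(t+|y_t-y|^2),\qquad e\in\operatorname{supp}\lambda,$$
then imply $|y_t-y|=O(t)$. Consequently
$$0\ge\sum\lambda_eg_e(\bar x+td,y_t)=t\,T_y\lambda\cdot d+O(t^2),$$
which is again a contradiction.

So no such $d$ exists. Gordan's lemma yields a nontrivial relation (2), taken over all singular points, in which each $\nu^y$ is a nonnegative combination of the vectors chosen at $y$. Now apply (d). □

In particular, a degenerate contact forces $\dim D(y)\ge2$, and therefore
$$\text{a degenerate contact shares its point }y\text{ with another contact.}\tag{4}$$
Below we put $p=|E(y)\cap J|$ and $q=|E(y)\cap L|$. By (I), $p+q\le m$.

*Proof of the bound in Theorem 3.* Let $y\in B_i(\bar x)$ and $k_i=|E(y)\cap W_i|$. We may assume $q+k_i\ge m+1$. Then $y$ is singular, and any $m$ active gradients are independent. The coordinate projection of $D(y)$ to $\mathbb R^{W_i}$ therefore has rank
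$$|E(y)|-m-\max(0,|E(y)|-k_i-m)=\min(k_i,|E(y)|-m).$$
At most $p+N-1$ contacts at $y$ involve the $i$-th body. By Proposition 2(ii), the rank is at most $p+N-1$. If $k_i\le p+N-1$, then $q+k_i\le m+N-1$. Otherwise $|E(y)|-m\le p+N-1$, and $q+k_i\le|E(y)|-p\le m+N-1$. □

*Proof of the generic statement in Theorem 2.* For $N=1$ the bound just proved gives $|A(y)|\le m+1$, and Proposition 2(i) applies.

Let $m=1$. Each body containing $y$ has a direction $\pm1$ in which all its active functions decrease, since $\bar x$ is solid. The same holds for the set $\{c_j\ge0\}$ if $c_j(y)=0$, and there is at most one such $j$. By (1), no two of these sets share such a direction. So there is at most one contact at $y$, and (4) applies.

Let $k=1$. Containment contacts have $|A(y)|\le p+q+1\le m+1$. Nonoverlap contacts have $|A(y)|\le q+2$, so they can be degenerate only if $q=m$ and $p=0$. For $N=2$ there is then only one contact at $y$. For $m=2$, the point $y$ is a vertex of $Y$ with two edge directions. By solidity, each body containing $y$ has an edge direction along which its function $w_e$ is inactive or has negative derivative. If two bodies shared this direction, a slight tilt of it into $Y$ would make $\sigma_A$ negative. So again there is at most one contact at $y$. In both cases (4) applies. □

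*Proof of the generic statements in Theorem 1.* In $\mathcal D^\circ$ no $v_\ell$ is active at a contact, so $|A(y)|\le2k$. For $2k\le m+1$, Proposition 2(i) gives the Reduction Ansatz.

For $2k\le m$, each contact lies at a simple point, so $A(y)=E(y)$. If $\bar x$ is solid, then $A(y)$ is not contained in a single $W_i$, and by (I) it is not contained in $J$. Hence $E(y)$ determines $A$. Different contacts thus lie at different points, and (3) gives the linear independence. □

## 4 Stable degeneracy from packings of cones

**Cone models.** A *cone model* consists of vectors $a_e$ spanning $\mathbb R^m$, indexed by $E_0=J_0\cup L_0\cup W_1\cup\dots\cup W_N$. Here the nonempty sets $W_i$ may have different sizes. We require that the $a_e$, $e\in J_0\cup L_0$, are linearly independent, and that each cone
$$K_i=\{y\mid a_e\cdot y\le0,\ e\in L_0\cup W_i\}$$
has a Slater point. Form $\mathcal A_0$ in the same way as $\mathcal A$, and put
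$$M_0=\{\xi\in\mathbb R^{E_0}\mid\text{for no }A\in\mathcal A_0\text{ is the system }a_e\cdot y<\xi_e,\ e\in A,\text{ solvable}\}.$$
This closed cone is invariant under the space of common translations $U=\{(a_e\cdot t)_{e\in E_0}\mid t\in\mathbb R^m\}$.

The model is *locked* if some linear functional $\varphi$ vanishes on $U$ and is negative on $M_0\setminus U$. It is *strict* if, for each $A\in\mathcal A_0$, the system $a_e\cdot y\le0$, $e\in A$, has only the solution $y=0$. Locking is akin to first order jamming of packings [2], with the facets moving in parallel as in [13].

Choose $E_*\supset J_0\cup L_0$ such that the $a_e$, $e\in E_*$, form a basis of $\mathbb R^m$. With $n=|E_0|-m$, we identify $\mathbb R^n$ with the complement $\{\xi\mid\xi_e=0,\ e\in E_*\}$ of $U$. The model is locked exactly if some linear functional on $\mathbb R^n$ is negative at all nonzero points of $M_0\cap\mathbb R^n$.

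**Proposition 3.** *Let a strict, locked cone model be given, and let $k\ge\max|W_i|$. For problems with $N$ or more bodies and $n=|E_0|-m$, the following property occurs stably. All contacts lie at one point, and their active sets are precisely the sets $A\in\mathcal A_0$. If $L_0=\emptyset$, the property occurs stably in $\mathcal D^\circ$.*

*Proof.* Put $R=\max|a_e|$ and
$$c_j(y)=-a_j\cdot y,\qquad v_\ell(y)=a_\ell\cdot y,\qquad w_e(x,y)=a_e\cdot y+|y|^2-x_e.$$
Add the constraint $|y|^2\le4R^2$ to $C$ and the constraint $|y|^2\le9R^2$ to $Y$. The bodies $B_i(0)$ lie in the ball $|y|\le R$. If more bodies are required, add small disjoint fixed balls in $\operatorname{int}(C\cap Y)$ outside this ball. Fill up each body to $k$ constraints with the constant $-1$. For $L_0=\emptyset$, the only constraint of $Y$ is negative on $C$. We now allow small $C^1_s$-perturbations of all these functions.

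*Feasibility.* The linear map $(x,y)\mapsto(a_e\cdot y-x_e)_{e\in E_0}$ is invertible. Hence the perturbed functions $g_e$, $e\in E_0$, have a unique common zero $(x^*,y^*)$ near the origin, and it tends to the origin with the perturbation.

By strictness there is $\gamma>0$ with $\max_{e\in A}a_e\cdot y\ge\gamma|y|$ for all $A\in\mathcal A_0$ and all $y$. On a small fixed ball around $0$ this gives
$$\max_{e\in A}g_e(x^*,y)\ge\tfrac\gamma2|y-y^*|.$$
Outside that ball the corresponding function $\sigma_A(x^*,\cdot)$ stays positive by compactness. The constraints which involve an added body or the added container inequality have $\sigma_A(x^*,\cdot)>0$ everywhere.

Thus two bodies meet at most in $y^*$, and a body meets $\{c_j\ge0\}$ at most in $y^*$, where $c_j\le0$. So $x^*\in M$, with the asserted contacts. The unperturbed bodies $B_i(0)$ have convex constraints and Slater points. By compactness, $x^*$ is solid.

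*Optimality.* Choose $\beta>0$ with $\varphi(d)\le-2\beta|d|$ on $M_0\cap\mathbb R^n$. We claim that, for some $\delta>0$ and all small perturbations,
$$\varphi(x-x^*)\le-\beta|x-x^*|\qquad\text{for all }x\in M\text{ with }|x|\le\delta.\tag{5}$$
Otherwise there is a sequence of perturbations tending to zero in $C^1$ near the origin, with feasible points $x\to0$ violating (5). Put $t=|x-x^*|$, and pass to a subsequence with $(x-x^*)/t\to d$. Then $|d|=1$ and $\varphi(d)\ge-\beta$, so $d\notin M_0$. Hence there are $A\in\mathcal A_0$ and $\eta\in\mathbb R^m$ with
$$g_e(x,y^*+t\eta)/t\ \longrightarrow\ a_e\cdot\eta-d_e<0,\qquad e\in A.$$
The added constraints of these bodies and of $Y$ are negative near the origin. This contradicts (1) and proves (5).

Finally, take $f_0(x)=\varphi(x)-\omega|x|^2$, with $\omega>0$ so large that $f_0\le-1$ for $|x|\ge\delta$. Let $f-f_0$ and its gradient be bounded by $\varepsilon$. For $x\in M$ with $|x|\le\delta$, (5) yields
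$$f(x)-f(x^*)\le(-\beta+2\omega|x^*|+\varepsilon)\,|x-x^*|.$$
For small perturbations the bracket is negative and $f(x^*)>-1+\varepsilon$. So $x^*$ is the unique global maximizer. □

Locking is easiest to verify when the cones touch. The next lemma separates them afterwards.

**Lemma 3.** *Consider a locked model with $L_0=\emptyset$ whose cones have disjoint interiors and lie in $\{y\mid a_j\cdot y\ge0,\ j\in J_0\}$. Suppose that their lineality spaces $V_i$ satisfy $V_i\cap V_{i'}=\{0\}$ for $i\ne i'$, and that all $V_i=\{0\}$ if $J_0\neq\emptyset$. Then there is a strict, locked model with the same index sets.*

*Proof.* For $e\in W_i$ and small $\varepsilon>0$ put $a'_e=a_e-\varepsilon\sum_{e'\in W_i}a_{e'}$. Then
$$a_e=a'_e+\frac{\varepsilon}{1-\varepsilon|W_i|}\sum_{e'\in W_i}a'_{e'},$$
so the new cones satisfy $K_i'\subset(\operatorname{int}K_i)\cup V_i$. This gives strictness. The Slater points and the basis $E_*$ persist. The condition $x\notin M_0$ is open jointly in $x$ and the $a_e$. Hence the compact set $\{x\in\mathbb R^n\mid|x|=1,\ \varphi(x)\ge0\}$ remains disjoint from $M_0$. □

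**Tight pairs.** Let $L_0=\emptyset$ and $0\in M_0$. Suppose that finitely many linear functionals are nonnegative on $M_0$, and that their common zeros lie in $U$. Then the model is locked, with $\varphi$ equal to minus their sum.

Such functionals arise as follows. If $K_i$ has linearly independent normals, then changing the right-hand sides to $\xi_e$ replaces it by a translate $K_i+t_i$. Call two such cones $K_i,K_{i'}$ *tight with normal $u$* if the hyperplane $u^\perp$ separates them and is spanned by $V_i$, $V_{i'}$ and $K_i\cap K_{i'}$. In this case $K_i-K_{i'}$ is a half-space, say $\{y\mid u\cdot y\le0\}$. Disjointness of the interiors of the translates then forces
$$u\cdot(t_{i'}-t_i)\ge0.\tag{6}$$

*Proof of the stable failure in Theorem 2.* First let $k\ge2$ and $N,m\ge2$. In $\mathbb R^2$ take the container $y_2\ge0$ and its two quadrants as cones. Keep the container fixed. Feasible translations $t_1$ of the left quadrant and $t_2$ of the right quadrant satisfy
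$$(t_1)_2\ge0,\qquad(t_2)_2\ge0,\qquad(t_2-t_1)_1\ge0.$$
Equality throughout means a common translation, so the model is locked. By Lemma 3 we may make it strict.

For $m>2$ add coordinates $z_3,\dots,z_m$ and the constraints $-z_\ell\le0$, indexed by $L_0$. Add $\sum z_\ell$ to each of the five linear forms of the planar model, and add $L_0$ to $E_*$. This preserves strictness and leaves $M_0\cap\mathbb R^n$ unchanged. The nonoverlap set in $\mathcal A_0$ has $m+2$ elements, so Proposition 3 gives a stable degenerate contact.

Now let $k=1$ and $N,m\ge3$. Take $J_0=\emptyset$, let $L_0$ describe the orthant $\mathbb R_+^m$, and consider the three bodies
$$\Big\{y\ge0\ \Big|\ 3\sum_{\ell\ne i}y_\ell-2y_i\le x_i\Big\},\qquad i=1,2,3.$$
The sum of any two of these linear forms has positive coefficients, so the model is strict.

Let $x\in M_0\cap\mathbb R^3$ with $x_i>0$, and let $i'\ne i$. If $x_{i'}>-2x_i/3$, take the point on the $i'$-th axis with coordinate slightly below $x_i/3$. It satisfies the inequalities for $i$ and $i'$ strictly, and so do nearby points of the open orthant, which is impossible. Hence $x_{i'}\le-2x_i/3$ for both $i'\neq i$, and $x_1+x_2+x_3\le-x_i/3<0$. This sum is also negative if $0\ne x\le0$. So the model is locked. Each $A\in\mathcal A_0$ has $m+2$ elements, and Proposition 3 applies. □

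*Proof of the sharpness in Theorem 3.* Let $L_0=\emptyset$, and let $J_0=E_*$ describe the container $\mathbb R^m_+$. Its cross-section is a simplex of dimension $m-1\ge2$. By $N-1$ successive shallow vertex truncations we obtain a cone $K_N\subset\mathbb R^m_+$ with $m+N-1$ facets, of which $m$ lie in the coordinate hyperplanes. Choose a point $p_e$ in the relative interior of each facet $e\in W_N$.

For each of the $N-1$ new facets $e$, choose a simplicial cone $S_e\subset\mathbb R^m_+\cap\{y\mid a_e\cdot y\ge0\}$, generated by $p_e$ and by vectors close to $p_e$. These cones and $K_N$ have disjoint interiors.

Let $x\in M_0\cap\mathbb R^n$ translate $S_e$ by $t_e$. Containment gives $t_e\ge0$. We also have $x_e\le a_e\cdot t_e$. Otherwise, for large $\rho$, the point $t_e+\rho p_e\in S_e+t_e$ would satisfy all inequalities of the $N$-th body strictly. For a coordinate facet $e$, the same argument with points near $\rho p_e$ just outside the orthant gives $x_e\le0$.

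Equality in all these inequalities forces $x=0$, so the model is locked. Lemma 3 and Proposition 3 give, stably, containment contacts at which all $m+N-1$ constraints of the $N$-th body are active. □

## 5 Locked packings at the threshold

It remains to construct the examples for Theorem 1. The case $m=2$ of (iii) is covered by the planar model above, which has $L_0=\emptyset$. From now on, $h=\lceil m/2\rceil\ge2$, $r\ge h^2+2$ and $J_0=L_0=\emptyset$. All cones will have linearly independent normals. To prove locking, it suffices to show that equality in (6) for the tight pairs implies $t_i\in t+V_i$ for a common $t$.

**Concurrent flats.** For $(h-1)$-dimensional subspaces $V,V'\subset\mathbb R^{2h-1}$ with given bases, let $u(V,V')$ be the cross product of the $2h-2$ basis vectors. It is nonzero exactly if $V\cap V'=\{0\}$, and it is then normal to $V+V'$. For $h=2$, the next lemma follows from the classical fact that pairwise intersecting lines are concurrent or coplanar. See [10] for related rigidity results on lines.

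**Lemma 4.** *For an open dense set of tuples $(V_1,\dots,V_r)$ of such subspaces, every solution of*
$$u(V_i,V_j)\cdot(t_i-t_j)=0,\qquad1\le i<j\le r,\tag{7}$$
*satisfies $t_i\in t+V_i$ for all $i$, with a common $t$.*

*Proof.* Whenever $V_1\cap V_2=\{0\}$, the solutions of the stated form make up a space of dimension $r(h-1)+2h-1$. The coefficients of (7) are polynomials in the bases. So it suffices to find one such tuple without further solutions.

Identify $\mathbb R^{2h-1}$ with the polynomials in $s$ of degree at most $2h-2$. For $1\le i\le h+1$ let $V_i^\perp$ consist of the multiples of $(s-i)^{h-1}$. Any two of these spaces span $\mathbb R^{2h-1}$. Hence the kernel $\mathcal R$ of the sum map $\bigoplus_{i\le h+1}V_i^\perp\to\mathbb R^{2h-1}$ has dimension $h^2-h+1$.

Call $(u_1,\dots,u_{h+1})\in\mathcal R$ *good* if any $h$ of the $u_i$ are independent and their span $H$ satisfies $H+V_i^\perp=\mathbb R^{2h-1}$ for all $i\le h+1$. This condition is Zariski open. By Vandermonde's determinant, it holds for suitable nonzero multiples of the polynomials $s^{h-1}(s-i)^{h-1}$. So $\mathcal R$ has a basis of good tuples. Take the corresponding spaces $H^\perp$ as $V_{h+2},\dots,V_r$, with repetitions if necessary.

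If $V_j$ belongs to the tuple $(u_i)$, then (7) gives $u_i\cdot t_i=u_i\cdot t_j$ for $i\le h+1$. Summation yields $\sum u_i\cdot t_i=0$. The functional $(u_i)\mapsto\sum u_i\cdot t_i$ therefore vanishes on $\mathcal R$, so it has the form $(\sum u_i)\cdot t$. This means $t_i\in t+V_i$ for $i\le h+1$. For $j>h+1$ we then get $u_i\cdot(t_j-t)=0$ for vectors $u_i$ spanning $V_j^\perp$. □

**A reference configuration.** In $\mathbb R^{2h-1}=\mathbb R^3\times\mathbb R^{h-2}\times\mathbb R^{h-2}$ put
$$l(\theta)=(1,\theta,\theta^2;0;0),\qquad z(\theta)=l'(\theta),\qquad V(\theta)=\mathbb R\,l(\theta)+\{(0;\eta;\theta\eta)\mid\eta\in\mathbb R^{h-2}\}.$$
We now identify a quadratic polynomial $Q(s)$ with its coefficient vector in the factor $\mathbb R^3$. Then $Q\cdot l(\theta)=Q(\theta)$ and $Q\cdot z(\theta)=Q'(\theta)$. For $i\ne j$, the space $V(i)+V(j)$ is the hyperplane with normal $(s-i)(s-j)$. This normal takes the values $i-j$ and $j-i$ at $z(i)$ and $z(j)$.

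For $1\le j\le r$, let $V_j$ be close to $V(j)$, and let $q_{j1},\dots,q_{jh}$ be close to $z(j)$ and independent modulo $V_j$. The cones
$$K_j=V_j+\operatorname{cone}(q_{j1},\dots,q_{jh})\tag{8}$$
have $h$ facets each. The hyperplane $V_i+V_j$ separates $K_i$ from $K_j$, so every pair is tight with normal $u(V_i,V_j)$.

*Proof of the example in Theorem 1(ii).* Here $k=h$ and $m=2h-1$. Take $r=N$, and choose the $V_j$ in (8) as in Lemma 4. The model is locked. Lemma 3 and Proposition 3 give $N(N-1)/2$ contacts with $n=Nk-m$. Since $N-1\ge2k$, this number exceeds $n$. □

*Proof of Theorem 1(iii) for $m=2h-1$.* We add one cone with $h+1$ facets to (8). Its lineality space is $V_0=\{(0;\eta;0)\mid\eta\in\mathbb R^{h-2}\}$.

For $(V_j,z_j)$ close to $(V(j),z(j))$, the sum $V_0\oplus V_j\oplus\mathbb Rz_j$ is a hyperplane with a normal $b_j$ close to $(s-j)^2$. Every $b_j\in V_0^\perp$ close to $(s-j)^2$ arises in this way: project $V(j)$ and $z(j)$ orthogonally to $b_j^\perp$. We can thus arrange that $b_1,\dots,b_{h+1}$ is a basis of $V_0^\perp$. After a further small perturbation, the conclusion of Lemma 4 holds as well.

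For integers $i\ne j$ we have
$$(s-i)^2\cdot\big(l(j)+\tfrac14z(j)\big)=(j-i)^2+\tfrac12(j-i)>0.$$
For $j\le h+1$ choose $p_j\in b_j^\perp$ close to $l(j)+\frac14z(j)$. Then $b_i\cdot p_j>0$ for all $i\le r$ with $i\ne j$, and $p_j\in V_0+V_j+\mathbb R_{>0}z_j$. The off-diagonal entries of the matrix $(b_i\cdot p_j)_{i,j\le h+1}$ can be varied freely, so we may take it to be nonsingular. Then
$$K_0=V_0+\operatorname{cone}(p_1,\dots,p_{h+1})$$
has $h+1$ independent normals.

In (8) choose $q_{j1}=z_j$, and choose the other generators in $\{y\mid b_j\cdot y<0\}$. Then $b_j^\perp$ separates $K_0$ from $K_j$ for all $j\le r$. For $j\le h+1$ the pair is tight, because some point of $p_j+V_0$ lies in both cones.

Suppose that equality holds in (6) for all tight pairs. Lemma 4 gives $t_j\in t+V_j$ for $j\ge1$. Hence $b_j\cdot(t_0-t)=0$ for $j\le h+1$, that is, $t_0\in t+V_0$. So the model is locked.

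The nonoverlap sets involving $K_0$ have $2h+1=m+2$ elements. With $r=h^2+2$, Lemma 3 and Proposition 3 prove the claim for all $k\ge h+1$ and $N\ge h^2+3$. □

*Proof of Theorem 1(iii) for $m=2h$.* We use cones over prisms in $\mathbb R^{2h-1}$. There are $r$ prisms obtained by truncating (8). Two more prisms, indexed by $\alpha\in\{-1,0\}$, touch all of these and tie their sizes together.

*Directions.* Put $V_\alpha=V(\alpha)$, $p_\alpha=-z(\alpha)$ and
$$\Gamma_\alpha=\{\gamma\in V_\alpha^\perp\mid\gamma\cdot p_\alpha=1\}.$$
For $V_j$ close to $V(j)$, let $\gamma_{\alpha j}\in\Gamma_\alpha$ be the normal of $V_\alpha+V_j$. In the reference position,
$$\gamma_{\alpha j}=\frac{(s-\alpha)(s-j)}{j-\alpha},\qquad\gamma_{\alpha j}\cdot z(j)=1,\tag{9}$$
and $\gamma_{-1,j}$ and $\gamma_{0j}$ are linearly independent.

Every nearby pair in $\Gamma_{-1}\times\Gamma_0$ is attained: project $V(j)$ to the orthogonal complement of the pair. This affine space has dimension $2h-2$, and $r-2\ge2h-1$. So we can arrange that
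$$\text{the pairs }(\gamma_{-1,j},\gamma_{0j}),\ 2\le j\le r-1,\ \text{ affinely span }\Gamma_{-1}\times\Gamma_0.\tag{10}$$
After a further small perturbation, the conclusion of Lemma 4 also holds.

*Prisms.* Put $\zeta_0=-l(3/2)$ and $\zeta_{-1}=l(r-1/2)$. By (9), the product $\gamma_{\alpha j}\cdot\zeta_\alpha$ is negative for the two *exceptional* pairs $(\alpha,j)=(0,1)$ and $(-1,r)$, and positive otherwise. Choose $\zeta_{\alpha1},\dots,\zeta_{\alpha h}$ close to $\zeta_\alpha$ and independent modulo $V_\alpha$. For small $\varepsilon>0$ let
$$\Delta_\alpha=\operatorname{conv}(p_\alpha,\ p_\alpha+\varepsilon\zeta_{\alpha1},\dots,p_\alpha+\varepsilon\zeta_{\alpha h}),\qquad d_{\alpha j}=\min_{y\in\Delta_\alpha}\gamma_{\alpha j}\cdot y.$$
Then $d_{\alpha j}$ is slightly smaller than $1$ for the exceptional pairs, and it equals $1$ for all others.

Choose $q_{j1}$ close to $z(j)$ with $\gamma_{\alpha j}\cdot q_{j1}=d_{\alpha j}$ for both $\alpha$. Choose $q_{j2},\dots,q_{jh}$ nearby in the open wedge $\{y\mid\gamma_{\alpha j}\cdot y<d_{\alpha j},\ \alpha=-1,0\}$, such that all $h$ vectors are independent modulo $V_j$. Put $\Delta_j=\operatorname{conv}(0,q_{j1},\dots,q_{jh})$. Our model in $\mathbb R^{2h}$ consists of the cones
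$$\hat K_i=(V_i\times\{0\})+\operatorname{cone}(\Delta_i\times\{1\}),\qquad-1\le i\le r.$$
Each has $h+1$ independent normals, and their lineality spaces pairwise meet only in $0$. The cones are separated as follows.

- For $1\le i<j\le r$, the cones $\hat K_i$ and $\hat K_j$ share the vector $(0,1)$. They are tight with normal $(u(V_i,V_j),0)$.
- The prisms $V_\alpha+\Delta_\alpha$ and $V_j+\Delta_j$ touch the hyperplane $\gamma_{\alpha j}\cdot y=d_{\alpha j}$ from opposite sides. Since $V_\alpha+V_j$ is its direction space, they have a common point. So $\hat K_\alpha$ and $\hat K_j$ are tight with normal $(\gamma_{\alpha j},-d_{\alpha j})$.
- The normal $s(s+1)$ of $V_{-1}+V_0$ takes the values $1$ and $-1$ at $p_{-1}$ and $p_0$. So $\hat K_{-1}$ and $\hat K_0$ have disjoint interiors for small $\varepsilon$.

*Locking.* Let translations $(t_i,\tau_i)\in\mathbb R^{2h-1}\times\mathbb R$ give equality in (6) for these tight pairs. By Lemma 4, after subtracting a common translation we have $t_j\in V_j$ for $j\ge1$. With $\tilde t_\alpha=t_\alpha-\tau_\alpha p_\alpha$, the remaining equations read
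$$\gamma_{\alpha j}\cdot\tilde t_\alpha+(1-d_{\alpha j})\,\tau_\alpha+d_{\alpha j}\,\tau_j=0.\tag{11}$$
For $2\le j\le r-1$ they give
$$\gamma_{-1,j}\cdot\tilde t_{-1}=\gamma_{0j}\cdot\tilde t_0=-\tau_j.$$
By (10), $\gamma\cdot\tilde t_{-1}=\gamma'\cdot\tilde t_0$ for all $(\gamma,\gamma')\in\Gamma_{-1}\times\Gamma_0$. Both sides are therefore equal to the constant $-\tau_2$. Subtracting the common translation $(0,\tau_2)$ makes this constant zero. Since $\Gamma_\alpha$ spans $V_\alpha^\perp$, we get $\tilde t_\alpha\in V_\alpha$.

Each $j\ge1$ belongs to a nonexceptional pair, so (11) now gives $\tau_j=0$. The two exceptional pairs then give $\tau_0=\tau_{-1}=0$. Hence every $(t_i,\tau_i)$ lies in $V_i\times\{0\}$, and the model is locked.

All nonoverlap sets have $2h+2=m+2$ elements. With $r=h^2+2$, Lemma 3 and Proposition 3 prove the claim for all $k\ge h+1$ and $N\ge h^2+4$. □

## 6 Final remarks

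The degeneracies found here require no nonconvex data. In the unperturbed problems of Proposition 3, the objective function is strongly concave, $C$ and $Y$ are convex, and each body is the intersection of $Y$ with Euclidean balls. As in [11], the objective function ranges over all smooth functions. We make no claim about genericity when it is required to be the total volume.

The threshold for $k$ in Theorem 1 is exact, but we have not determined the least number of bodies in part (iii). For $k<m$ this number exceeds $m$. Indeed, consider a degenerate contact at $y$, at a local maximizer for generic data in $\mathcal D^\circ$. Let $N'$ bodies contain $y$, with $k_i$ active constraints each. No containment contact lies at $y$, since $k+1\le m$. All pairs satisfy $k_i+k_{i'}\ge m+1$, and at least one does so strictly. Proposition 2(ii) then gives
$$\tfrac12N'(m+1)-m<\sum k_i-m\le\dim D(y)\le\tfrac12N'(N'-1),$$
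whence $N'>m$. For $m/2+1\le k<m$, the least number of bodies thus lies between $m+1$ and $\lceil m/2\rceil^2+4$.
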